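# FEAT: A Fast, Exact, Adaptive, Two-factor Distribution Learning Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distribution estimator is often judged by comparing its $\ell_1$ error with OPT, the distance from the unknown distribution to the nearest $t$-piece degree-$d$ polynomial. Outside one trivial case, the factor multiplying OPT cannot be below 2. The near-linear-time TURF estimator of Hao, Jain, Orlitsky, and Ravindrakumar approaches this limit, with error $(2+\alpha)\mathrm{OPT}+O(\sqrt{t(d+1)/(\alpha^3n)})$ from $n$ samples. We remove $\alpha$. For every fixed degree, a deterministic near-linear-time estimator has error $2\,\mathrm{OPT}+O(\sqrt{t/n})$, so both the factor and the rate are optimal. It is not given $t$, and meets this bound for all $t$ at once. For unrestricted degree, we obtain factor exactly 2 in $O(n\log n)$ time, with additive error $\sqrt{t(d+1)/n}\cdot\operatorname{polylog}n$. We also reduce TURF's exponent of $1/\alpha$ to any positive constant.

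## 1. Introduction

Estimating a distribution from its samples is a basic task in statistics and learning (Devroye & Lugosi, 2001). Let $f$ be an unknown distribution on $\mathbb R$, possibly with atoms. An estimator receives independent samples $X^n=X_1,\dots,X_n$ from $f$ and returns $f^{\rm est}$. Its error is $\mathbb E\|f^{\rm est}-f\|_1$.

No estimator has small error for every $f$. One therefore fixes a class $\mathcal C$ and competes with $\|f-\mathcal C\|_1:=\inf_{p\in\mathcal C}\|f-p\|_1$. An estimator is a *$c$-factor approximation* for $\mathcal C$ if, for all $f$,
$$\mathbb E\|f^{\rm est}-f\|_1\le c\,\|f-\mathcal C\|_1+O(\mathcal R_n(\mathcal C)),$$
where $\mathcal R_n(\mathcal C)$ is the min-max error over distributions in $\mathcal C$. The factor $c$ is the price of a wrong model, and more samples do not reduce it.

We study the class $\mathcal P_{t,d}$ of $t$-piece degree-$d$ polynomials, for which $\mathcal R_n=O(\sqrt{t(d+1)/n})$. It approximates many familiar families. A mixture of $j$ log-concave densities is within $O((j/t)^2)$ of $\mathcal P_{t,1}$. A mixture of $j$ Gaussians is within $\varepsilon$ of $\mathcal P_{O(j),O(\log(1/\varepsilon))}$ (Chan et al., 2014a; Acharya et al., 2017). Guarantees for $\mathcal P_{t,d}$ pass to these families with the same factor.

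## 2. Contributions

**Lower Bounds:** The factor is at least 2 whenever $(t,d)\ne(1,0)$ (Chan et al., 2014b; Hao et al., 2022). For $2\le t\le n$ the additive term is $\Omega(\sqrt{t/n})$, since $\mathcal P_{t,0}$ encodes all distributions on $t$ symbols.

**Upper Bounds:** The minimum-distance estimator of Yatracos (1985) has factor 3. The ADLS estimator of Acharya et al. (2017) approaches 3 in near-linear time, and SURF (Hao et al., 2020) goes below 3 for $d\le8$. The closest work to ours is TURF (Hao et al., 2022), whose main theorem gives, in near-linear time,
$$\mathbb E\|f^{\rm est}-f\|_1\le(2+\alpha)\|f-\mathcal P_{t,d}\|_1+O\big(\alpha^{-3/2}\sqrt{t(d+1)/n}\big).\tag{1}$$
To guarantee error $2\|f-\mathcal P_{t,d}\|_1+\varepsilon$, this bound needs order $t(d+1)/\varepsilon^5$ samples. Hao et al. leave the right exponent of $\alpha$ open.

For finite classes, factor exactly 2 is due to Bousquet et al. (2019; 2021). Kale et al. (2026) and Aamand et al. (2026) attain it with optimal sample size, in time nearly linear in the size of the class. A cover of $\mathcal P_{t,d}$ is exponentially large even when the breakpoints are known, so these results do not give a fast estimator here.

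Our estimator, FEAT, attains factor exactly 2 in near-linear time. With $k=t(d+1)$, the results are as follows.

| | Degree | Factor | Additive term | Time |
|---|---|---|---|---|
| TURF | any | $2+\alpha$ | $O(\alpha^{-3/2}\sqrt{k/n})$ | $\tilde O(n\operatorname{poly}d)$ |
| Theorem 6 | fixed | $2$ | $O(\sqrt{k/n})$ | $\tilde O(n)$ |
| Theorem 10 | any | $2$ | $\sqrt{k/n}\operatorname{polylog}n$ | $O(n\log n)$ |
| Theorem 11 | any | $2+\alpha$ | $O(\alpha^{-\gamma}\sqrt{k/n})$, any fixed $\gamma>0$ | $\tilde O(n\operatorname{poly}d)$ |

For fixed degree, the sample size thus falls from $t/\varepsilon^5$ to the optimal $t/\varepsilon^2$. For growing degree, we do not determine whether the logarithms in Theorem 10 can be removed in near-linear time. Our constants are large, and the results are theoretical.

**Parameter-Free Estimation:** Hao et al. choose $t$ by cross-validation, which increases the factor further and adds a logarithmic term. FEAT does not use $t$, and competes with the best $t$ at no extra cost. For example, one run with $d=1$ has error $2\|f-\mathcal L_j\|_1+O((j/n)^{2/5})$ for every $j$, where $\mathcal L_j$ is the class of mixtures of $j$ log-concave densities. Theorem 10 also adapts to $d$, over all $t(d+1)\le n^{0.9}$.

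## 3. Setup

### 3.1 Notation and Definitions

Let $\mathcal P_d$ be the real polynomials of degree at most $d$, with $\|p\|_\infty=\max_{[0,1]}|p|$. A function is in $\mathcal P_{t,d}$ if it agrees with a member of $\mathcal P_d$ on each of at most $t$ disjoint bounded intervals, and vanishes elsewhere. We do not require it to be a density, which only strengthens our upper bounds.

For a signed measure, $\|\cdot\|_1$ is the total variation norm. For a vector $v$ and an index set $C$, let $v(C)=\sum_{i\in C}v_i$ and $\|v\|_{1,C}=\sum_{i\in C}|v_i|$. We write $a_+=\max(a,0)$.

Time counts real arithmetic operations, comparisons, and evaluations of elementary functions. Constants in $O(\cdot)$ are absolute unless a parameter is declared fixed. Throughout,
$$B=c_0(d+1)^{28},$$
where $c_0$ is a sufficiently large absolute integer.

### 3.2 Preliminaries

We use four known results.

**(F1) Polynomial partitioning** (Guth & Katz, 2015). For a finite $S\subset\mathbb R^3$ and an integer $D\ge1$, there is a nonzero polynomial $Q$ of degree at most $D$ such that every connected component of $\{Q\neq0\}$ contains $O(|S|/D^3)$ points of $S$.

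**(F2) Budan–Fourier theorem** (Basu et al., 2006). Let $V_R(z)$ count the sign changes in $R(z),R'(z),R''(z),\dots$, with zeros omitted. For $z_1<z_2$, a nonzero polynomial $R$ has at most $V_R(z_1)-V_R(z_2)$ roots in $(z_1,z_2]$.

**(F3) Markov's inequality** (Borwein & Erdélyi, 1995). For $p\in\mathcal P_d$ and an interval $J$, $\max_J|p'|\le2d^2\max_J|p|/|J|$. Applied to an antiderivative, it gives $|J|\max_J|p|\le2(d+1)^2\int_J|p|$.

**(F4) Exponential weights** (Cesa-Bianchi & Lugosi, 2006). With $N$ experts, $T$ rounds, and losses in $[0,1]$, the exponential-weights algorithm has average regret at most $\sqrt{\ln N/(2T)}$.

## 4. A Merge Routine for $\mathcal P_{1,d}$

### 4.1 Intuition and Results

As in Bousquet et al. (2019) and Hao et al. (2022), we seek an estimate that is almost as close to every competitor $p$ as $f$ is. The triangle inequality then gives factor 2.

Suppose that on each of $B$ adjacent blocks, an estimate has the right mass and has this property up to an excess $\lambda$. On the union, the excess could be $B\lambda$. Sampling error grows only by a factor $\sqrt B$. We show that a small correction reduces the excess to $\frac12\sqrt B\lambda$. Repeated merging therefore keeps the excess at the scale of the sampling error.

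An *instance* consists of:

- points $0\le x_1\le\dots\le x_m\le1$ and weights $\omega_i\in[0,1]$;
- a partition of $\{1,\dots,m\}$ into $B$ nonempty blocks of consecutive indices;
- an estimate $g\in\mathbb R^m$ and a tolerance $\lambda>0$.

A polynomial $p$ defines the vector $\mathbf p$ with $\mathbf p_i=\omega_ip(x_i)$. Under the supposition above, the distance from the truth to $\mathbf p$ on a block $C$ is at least
$$\mathrm{lb}_C(p):=\max\big\{|g(C)-\mathbf p(C)|,\ \|g-\mathbf p\|_{1,C}-\lambda\big\}.$$

**Lemma 1.** *Let $L\ge m$ and $\max_i|g_i|\le L\lambda$. A deterministic routine MERGE finds, in time $m((d+1)\log L)^{O(d+1)}$, a vector $\delta$ with $\sum_i\delta_i=0$ and $\|\delta\|_1\le3B\lambda$ such that, for all $p\in\mathcal P_d$ with $\|p\|_\infty\le L\lambda$,*
$$\|g+\delta-\mathbf p\|_1\le\sum_C\mathrm{lb}_C(p)+\tfrac12\sqrt B\,\lambda.$$

By scaling, take $\lambda=1$ for the rest of this section. Until the last step of the proof, assume the instance is *regular*, meaning $x_{i+1}-x_i\ge L^{-6}$ and $\omega_i\ge L^{-6}$. Define
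$$\Psi(\delta,p)=\|g+\delta-\mathbf p\|_1-\sum_C\mathrm{lb}_C(p),\qquad \mathcal D=\{\delta:\|\delta\|_{1,C}\le2\text{ for all blocks }C\}.$$
The function $\Psi$ is convex in $\delta$ and 2-Lipschitz in $\mathbf p$ for the $\ell_1$ norm.

### 4.2 Levels of Polynomials

The vector with the least average distance to several polynomials is their pointwise median. Weighted medians and quantiles also drive the finite-class algorithms of Kale et al. (2026) and Aamand et al. (2026). In our setting, a polynomial contributes excess only in blocks where it crosses the median, so we must count these crossings.

Consider $N$ distinct polynomials in $\mathcal P_d$. A *vertex* is an intersection of two of their graphs. The family is *generic* if all intersections are transversal and have different abscissas. Rank the graphs from the bottom at each abscissa. A vertex has *level* $s$ if it exchanges ranks $s$ and $s+1$.

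**Lemma 2.** *There is $H=O((d+1)^{13})$ with the following property. In every generic family with $N$ sufficiently large in terms of $d$, one can mark at most $10^{-4}N^2$ vertices so that each level has at most $HN$ unmarked vertices.*

The proof, in Appendix A.1, adapts the method of Sharir & Zahl (2017). That method lifts curves by their slopes (Ellenberg et al., 2016) and counts the roots of a partitioning polynomial on vertical lines (Aronov & Sharir, 2018). We combine it with the classical slope potential for levels (see Agarwal et al., 1998), and keep the dependence on $d$ polynomial.

The next lemma, proved in Appendix A.2, shows that every finite list of competitors admits a correction that is good on average.

**Lemma 3.** *For all $q_1,\dots,q_T\in\mathcal P_d$,* $\ \min_{\delta\in\mathcal D}\frac1T\sum_{s}\Psi(\delta,q_s)\le\sqrt B/16$.

### 4.3 Computing the Correction

To use Lemma 3, we need to maximize $\Psi(\delta,\cdot)$ approximately, although it is not concave. We summarize a polynomial's behavior on each block by one monotone statistic. Any $d+1$ of these statistics determine the polynomial.

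Let $K\ge d+3$. Call $F:\mathcal P_d\to\mathbb R$ a *$K$-probe* on an interval $A$ if $|F(0)|\le K$ and, for all $p,q$,
$$F(p)-F(q)=\theta\cdot(p-q)(z)\quad\text{for some }\theta\in[1/K,K],\ z\in A.$$

**Lemma 4.** *Let $F_0,\dots,F_d$ be $K$-probes on intervals $A_0,\dots,A_d\subseteq[0,1]$ at mutual distance at least $1/K$. Then $(F_0,\dots,F_d):\mathcal P_d\to\mathbb R^{d+1}$ is a homeomorphism. The preimage of any $r\in[-K,K]^{d+1}$ can be found to accuracy $1/K$ in $\|\cdot\|_\infty$ with $((d+1)\log K)^{O(d+1)}$ operations and probe evaluations.*

This is a relative of generalized ham-sandwich cuts for well-separated sets (Steiger & Zhao, 2010). It and its consequence below are proved in Appendices A.3 and A.4.

**Lemma 5.** *Given $\delta\in\mathcal D$, one can find in time $m((d+1)\log L)^{O(d+1)}$ a polynomial $q\in\mathcal P_d$ such that $\Psi(\delta,p)\le\Psi(\delta,q)+5d+2$ for all $p\in\mathcal P_d$ with $\|p\|_\infty\le L^8$.*

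**Proof of Lemma 1.** In each block $C$, run exponential weights over the vertices $\pm2\mathbf e_i$, $i\in C$, of its $\ell_1$ ball, for $T=\lceil8B^2\ln(2m)\rceil$ rounds. In round $s$, the weighted averages form $\delta_s\in\mathcal D$. Obtain $q_s$ from Lemma 5, and use the linear loss given by the subgradient $\operatorname{sign}(g+\delta_s-\mathbf q_s)$.

The losses lie in $[-2,2]$, so by (F4) each block has average regret at most $1/B$. Let $\bar\delta$ be the average of the $\delta_s$. For $\|p\|_\infty\le L^8$,
$$\Psi(\bar\delta,p)\overset{(a)}\le\frac1T\sum_s\Psi(\delta_s,q_s)+5d+2\overset{(b)}\le\min_{\delta\in\mathcal D}\frac1T\sum_s\Psi(\delta,q_s)+5d+3\overset{(c)}\le\frac{\sqrt B}8.$$
Here (a) uses convexity and Lemma 5, (b) uses the regret bound, and (c) uses Lemma 3 and the size of $B$.

For the constants $p=\mp L^8$, regularity gives $|\mathbf p_i|\ge L+2$, so $\Psi(\bar\delta,p)=\pm\sum_i\bar\delta_i$. Hence $|\sum_i\bar\delta_i|\le\sqrt B/8$. Subtract this sum from the first coordinate of $\bar\delta$. The result $\delta$ has sum zero, norm at most $3B$, and $\Psi(\delta,p)\le\sqrt B/4$.

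Finally, make an arbitrary instance regular by replacing $x_i$ with $(1-mL^{-6})x_i+iL^{-6}$ and $\omega_i$ with $\max(\omega_i,L^{-6})$. Note that $d<B\le m\le L$. If $\|p\|_\infty\le L$, then by (F3) the replacement moves $\mathbf p$ by at most $mL^{-6}(L+2d^2Lm)\le1$. So in the original instance $\Psi(\delta,p)\le\sqrt B/4+2\le\sqrt B/2$. ∎

## 5. An Exact 2-Factor Estimator for $\mathcal P_{t,d}$

FEAT starts from a fine histogram with equal sample counts and merges its cells along a fixed tree. It never searches for the competitor's breakpoints. Each breakpoint affects one node per height, and the resulting costs form a geometric series.

> **Algorithm 1: FEAT**
>
> **Input:** $X^n$ with $n\ge2$, a degree $d$, and a resolution $1\le M_0\le n$.
>
> 1. Let $M=B^{h^*}$ be the largest power of $B$ not exceeding $\min(M_0,n-1)$. Set $b=\lfloor(n-1)/M\rfloor$ and $n_0=Mb$.
> 2. Sort the first $n_0+1$ samples as $X_{(0)}\le\dots\le X_{(n_0)}$. Form the cells $J_i=[X_{((i-1)b)},X_{(ib)}]$ and set $g_i=1/M$, for $1\le i\le M$.
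> 3. Build the complete $B$-ary tree on the ordered cells. Height $h$ has $N_h=M/B^h$ nodes. Set $w_h=(n_0N_h)^{-1/2}$ and $\lambda_h=8\sqrt B\,w_h$.
> 4. For $h=1,\dots,h^*$ and each node of height $h$, rescale the union of its cells to $[0,1]$. Let $x_i$ and $\omega_i$ be the rescaled midpoints and lengths, all zero if the union is a point. Run MERGE with the children as blocks, $\lambda=\lambda_{h-1}$, and $L=n^2$. Add its output to $g$.
>
> **Output:** the distribution $f^{\rm out}$ that spreads mass $(g_i)_+/\sum_j(g_j)_+$ uniformly on $J_i$, as an atom if $J_i$ is a point.

**Theorem 6.** *FEAT runs in time $O(n\log n)+M_0((d+1)\log n)^{O(d+1)}$. For every distribution $f$ and every $t\ge1$,*
$$\mathbb E\|f^{\rm out}-f\|_1\le2\|f-\mathcal P_{t,d}\|_1+O\Big((d+1)^{31}\Big[\sqrt{t/n}+(t/M_0)^{2/3}\Big]\Big).$$
*In particular, for fixed $d$ and $M_0=n$, it runs in time $n\operatorname{polylog}n$ and*
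$$\mathbb E\|f^{\rm out}-f\|_1\le\inf_{t\ge1}\Big(2\|f-\mathcal P_{t,d}\|_1+O\big(\sqrt{t/n}\big)\Big).$$

The second statement follows because $(t/M_0)^{2/3}\le\sqrt{t/n}$ for $t\le M_0^4/n^3$, and the bound is trivial for $t>n$. For fixed $d$ one can also take $M_0=\lceil n/\log^cn\rceil$ with a suitable $c=c(d)$. The time is then $O(n\log n)$, and the same bound holds for all $t\le n/\log^{4c}n$.

The theorem follows from three lemmas. All four proofs are in Appendix B.

We first describe the true cell masses. Write each sample as the quantile function of $f$ applied to a uniform variable $U_j$, and let $\mu_i=U_{(ib)}-U_{((i-1)b)}$. Uniform spacings are normalized independent exponentials. Thus $\mu_i=\Gamma_i/\Gamma$, where the $\Gamma_i$ are independent sums of $b$ standard exponentials, and $\Gamma$ is their total plus two more. Let $y_i=\Gamma_i/n_0$.

Identify a node with the set of its cells' indices. For a node $I$ of height $h$, let $\xi_I=y(I)-1/N_h$. The noise left unabsorbed by the tolerances is
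$$Z_I=|\xi_I|\ \text{ for a leaf},\qquad Z_I=\Big(\sum_{C\text{ child of }I}(|\xi_C|+Z_C)-\frac{\lambda_h}2\Big)_+\ \text{ otherwise}.$$

**Lemma 7.** $\mathbb EZ_{\rm root}\le2/\sqrt{n_0}$.

Say that $p$ *has $\kappa$ cuts*, for $\kappa\ge1$, if it is nonnegative and integrable, and deleting at most $\kappa$ points from $\mathbb R$ leaves intervals on each of which $p$ is a monotone member of $\mathcal P_d$. Let $\mathbf p_i$ be $|J_i|$ times the value of $p$ at the midpoint of $J_i$.

**Lemma 8.** *If $p$ has $\kappa$ cuts and $\|p\|_1\le2$, the final vector $g$ satisfies*
$$\|g-\mathbf p\|_1\le\|y-\mathbf p\|_1+Z_{\rm root}+O\big(B\sqrt{\kappa/n}\big).$$

The last lemma passes from vectors back to distributions. For $a\in[0,\infty)^M$, let $e_i(a_i)$ be the oscillation (supremum minus infimum) of $\min(a_i,|J_i|p(x))$ over the interior of $J_i$. Set it to zero if $J_i$ is a point, and let $e(a)=\sum_ie_i(a_i)$. Each $e_i$ is nondecreasing and 1-Lipschitz.

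**Lemma 9.** *If $p$ has $\kappa$ cuts, then $e(a)\le(6d^2+4)\kappa^{2/3}\|a\|_3$.*

## 6. Large and Unknown Degrees

### 6.1 Context and Results

Theorem 6 deteriorates as $d$ grows. However, a high-degree polynomial can be approximated by several pieces of lower degree, and FEAT adapts to the number of pieces. This gives a running time independent of $d$.

**Theorem 10.** *Given $X^n\sim f$ and $1\le s\le n$, a deterministic estimator running in $O(n\log n)$ time satisfies*
$$\mathbb E\|f^{\rm est}-f\|_1\le2\|f-\mathcal P_{t,d}\|_1+(\log n)^{O(1)}\sqrt{t(d+1)/n}$$
*for all $t,d$ with $n(s/n)^{10}\le t(d+1)\le s$.*

The choice $s=t(d+1)$ covers any given pair with $t(d+1)\le n$. The choice $s=n^{0.9}$ covers all pairs with $t(d+1)\le n^{0.9}$ at once.

If a factor $2+\alpha$ is acceptable, the logarithms disappear.

**Theorem 11.** *Given $X^n\sim f$, $t$, $d$, and an integer $r\ge0$, a randomized estimator satisfies, for all $0<\alpha\le1$,*
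$$\mathbb E\|f^{\rm est}-f\|_1\le(2+\alpha)\|f-\mathcal P_{t,d}\|_1+O\Big((r+1)^{31}\alpha^{-1/(2r+2)}\sqrt{t(d+1)/n}\Big).$$
*Its expected time is $\tilde O(n\operatorname{poly}(d+1))+n((r+1)\log n)^{O(r+1)}$.*

For fixed $r$, this replaces the exponent $3/2$ in (1) by $1/(2r+2)$. Taking $r=\lceil\log(1/\alpha)\rceil$ makes the error's dependence on $1/\alpha$ polylogarithmic, at the stated cost in time.

### 6.2 Construction

Both theorems use an approximation estimate of a standard kind. For $r=0$, part (a) corresponds to the histogram lemma of Hao et al. (2022); see also Kane et al. (2017).

**Lemma 12.** *There is an absolute constant $c_1$ such that, for every $u\in\mathcal P_{t,d}$:*

*(a) $\|u-\mathcal P_{At(d+1),r}\|_1\le c_1A^{-(r+1)}\|u\|_1$ for all integers $A\ge1$ and $r\ge0$;*

*(b) in time $t\operatorname{poly}(d+1)$ one can compute $\bar u\in\mathcal P_{t(d+1),0}$ with $|u|\le\bar u$ and $\|\bar u\|_1\le c_1\|u\|_1$.*

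For Theorem 10, we run FEAT with a degree of order $\log(n/s)/\log\log n$. For Theorem 11, we follow TURF in starting from the ADLS estimate $q$, and then apply FEAT to the nonnegative measure $f+\bar q-q$. Appendix C gives the proofs.

## A. Proofs for Section 4

### A.1 Proof of Lemma 2

For $d=0$ there are no vertices. Let $d\ge1$ and $D=cd^4$, for a large absolute integer $c$.

Lift each polynomial $p$ to the curve $(x,p(x),p'(x))$. A vertex $(x,y)$ has two lifts, $(x,y,z_1)$ and $(x,y,z_2)$, with $z_1<z_2$. Apply (F1) to these at most $dN^2$ points to obtain $Q$.

With $R(z)=Q(x,y,z)$ and $\check R(z)=R(-z)$, define
$$\psi(x,y,z)=V_{\check R}(-z)-V_R(z)\in[-D,D],$$
taken to be zero if $R\equiv0$. By (F2), $\psi$ is nondecreasing in $z$. Moreover, $\psi(x,y,z_2)\ge\psi(x,y,z_1)+1$ if $R\not\equiv0$ has a root in $[z_1,z_2]$.

The function $\psi_p(x)=\psi(x,p(x),p'(x))$ is determined by the signs of the $D+1$ polynomials $\partial_z^jQ(x,p(x),p'(x))$, each of degree at most $Dd$. Let $E_p$ be the set of real roots of those that are not identically zero, and let $E=\bigcup_pE_p$. Then $|E_p|\le(D+1)Dd$, and $\psi_p$ is locally constant outside $E_p$.

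Mark three kinds of vertices.

*(i) Those with $x\in E$.* There are at most $N(D+1)Dd$.

*(ii) Those with $x\notin E$ and $R\equiv0$.* If $p$ passes through such a vertex, all $D+1$ of its polynomials vanish at $x$, and hence identically. So $y-p(x)$ divides $Q$. At most $D$ polynomials have this property, giving at most $DNd$ vertices.

*(iii) Those for which $R$ has no root in $[z_1,z_2]$.* Both lifts then lie in one component of $\{Q\ne0\}$. Removing $\{Q=0\}$ from a lifted curve leaves at most $2Dd$ arcs, each inside one component. Call an arc *light* if it carries fewer than $W=dN/D^{3/2}$ lifts, and *heavy* otherwise.

Light arcs account for at most $2NDdW$ vertices. Each component contains $O(dN^2/(D^3W))$ heavy arcs, and two arcs give at most $d$ vertices. The count for (iii) is therefore at most
$$2NDdW+2NDd\cdot O\Big(\frac{dN^2}{D^3W}\Big)\cdot d=O\big(d^2N^2/\sqrt D\big).$$

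For large $c$, and then large $N$, at most $10^{-4}N^2$ vertices are marked.

Fix a level $s$, and let $\Phi(x)$ be the sum of $\psi_p(x)$ over the polynomials of rank above $s$ at $x$. This step function lies in $[-ND,ND]$. Outside $E$ it jumps only at level-$s$ vertices, where the steeper polynomial replaces the other in the sum. These jumps are nonnegative, and at least 1 at unmarked vertices.

At $x\in E$ there is at most one exchange, so the jump is at least $-2D(1+|\{p:x\in E_p\}|)$. Hence level $s$ has at most $2ND+4D\sum_p|E_p|=O(D^3dN)=O(d^{13}N)$ unmarked vertices. ∎

### A.2 Proof of Lemma 3

Repeat each polynomial equally often, so that the list has an arbitrarily large even length $N$. Arbitrarily small changes of the constant terms make the family generic, with no vertex above any $x_i$. By the Lipschitz property of $\Psi$, it suffices to treat such a family. Mark its vertices by Lemma 2.

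Fix a block $C$. The bilinear game with payoff $\frac1N\sum_p\langle\phi_p,g+\delta-\mathbf p\rangle_C$, over $\|\delta\|_{1,C}\le2$ and $\phi_p\in[-1,1]^C$, has a saddle point $(\delta,\phi)$. Let $\tau_C=\max_{i\in C}|\frac1N\sum_p\phi_p(i)|$. At the saddle point, $\phi_p(i)$ is the sign of $g_i+\delta_i-\mathbf p_i$ whenever this number is nonzero, and
$$\frac1N\sum_p\|g+\delta-\mathbf p\|_{1,C}=\frac1N\sum_p\langle\phi_p,g-\mathbf p\rangle_C-2\tau_C.$$
The inner product on the right is at most $\mathrm{lb}_C(p)$ if $\phi_p$ is constant on $C$, and at most $\mathrm{lb}_C(p)+1$ in any case. Let $\nu_C$ count the nonconstant $\phi_p$. Joining the blocks gives $\delta\in\mathcal D$ with
$$\frac1N\sum_p\Psi(\delta,p)\le\sum_C\Big(\frac{\nu_C}N-2\tau_C\Big).\tag{2}$$

Let $j\ge N\tau_C/2$ be a positive integer. Suppose $p$ has rank $\rho$ at $x_i$, $i\in C$, and $\phi_p(i)<1$. All higher polynomials then have sign $-1$, so $-N\tau_C<2\rho-N$ and $\rho>N/2-j$. Symmetrically, $\phi_p(i)>-1$ implies $\rho\le N/2+j$.

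Thus a polynomial counted by $\nu_C$ either starts the block at one of the $2j$ middle ranks, or enters them through a vertex of level $N/2\pm j$. If $v_C(j)$ counts such vertices between the first and last points of $C$, then
$$\nu_C\le2j+v_C(j).$$

Set $a=\lceil N/(100\sqrt B)\rceil$ and $j_C=\max(a,\lceil N\tau_C/2\rceil)$. Average the last inequality over $j_C\le j<2j_C$. Its first term is at most $4j_C\le2N\tau_C+4a$. A vertex of level $N/2\pm j$ is counted in at most one block, only if $j\ge a$, and with weight $1/j_C\le\min(1/a,2/j)$.

Use the bound $1/a$ for marked vertices and $2/j$ for unmarked ones. The terms in $\tau_C$ cancel, so (2) is at most
$$\frac{4aB}N+\frac{10^{-4}N}a+4H\sum_{j=a}^N\frac1j\le\frac{\sqrt B}{20}+\frac{4B}N+4H\big(1+\ln(100\sqrt B)\big).$$
Since $H=O(B^{13/28})$, this is at most $\sqrt B/16$ for large $c_0$ and $N$. ∎

### A.3 Proof of Lemma 4

Let $\Lambda=(d+1)K^{d+1}$. The probe property and Lagrange interpolation give
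$$\|p-q\|_\infty\le\Lambda\max_j|F_j(p)-F_j(q)|.\tag{3}$$
The map is therefore bi-Lipschitz. Its image is closed, and is open by invariance of domain. Hence it is a homeomorphism onto $\mathbb R^{d+1}$.

Evaluation at a point is a probe. We approximate the solution $q^*$ to accuracy $\varepsilon$ by recursion on the number of probes that are not evaluations. If there are none, interpolate.

Otherwise, choose such an $F_j$ and a point $z\in A_j$. Let $q_v$ solve the system in which $F_j(q)=r_j$ is replaced by $q(z)=v$. Then $q^*=q_{v^*}$, where $|v^*|\le\Lambda(\max_i|r_i|+K)$ by (3).

For $v>v'$, the nonzero polynomial $q_v-q_{v'}$ has a root in each of the other $d$ intervals. It has no further roots, so it is positive on $A_j$. Hence $F_j(q_v)$ increases strictly with $v$.

Bisect on $v$. At each step, recursively compute $\tilde q$ within $\varepsilon'=\varepsilon/(2K\Lambda)$ of $q_v$.

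- If $|F_j(\tilde q)-r_j|\le2K\varepsilon'$, return $\tilde q$. The other residuals are at most $K\varepsilon'$, so (3) gives accuracy $\varepsilon$.
- Otherwise, $F_j(\tilde q)-r_j$ has the sign of $v-v^*$, and the bisection continues.

The first case occurs once $|v-v^*|\le\varepsilon'/\Lambda$. Each level of recursion changes the accuracy and the range by a factor $O(K\Lambda)$, and there are at most $d+1$ levels. So every bisection takes $O((d+1)^2\log K)$ steps, which gives the stated total. ∎

### A.4 Proof of Lemma 5

Let $K=L^8$. For a block $C$, put $S_C^+=\sum_{i\in C}(g_i-\mathbf p_i)_+$ and $S_C^-=\sum_{i\in C}(\mathbf p_i-g_i)_+$. Let $\chi_i(v)$ be the length of the part of the segment between $g_i$ and $g_i+\delta_i$ that lies below $v$. The block contributes to $\Psi(\delta,p)$ the amount
$$\Psi_C(p)=\sum_{i\in C}\big(\delta_i-2\operatorname{sign}(\delta_i)\chi_i(\mathbf p_i)\big)+\min(2S_C^+,2S_C^-,1)\in[-2,3].$$
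With $x_C$ the block's first point, define
$$F_C(p)=2\sum_{i\in C}\chi_i(\mathbf p_i)+\min(2S_C^-,1)-\min(2S_C^+,1)+p(x_C)/K.$$
Every term is nondecreasing in each $p(x_i)$. Consequently, if $p\ge q$ at all points of $C$, or $p\le q$ at all of them, then
$$|\Psi_C(p)-\Psi_C(q)|\le|F_C(p)-F_C(q)|.\tag{4}$$

Changing the values $p(x_i)$ one at a time gives $F_C(p)-F_C(q)=\sum_{i\in C}\theta_i\,(p-q)(x_i)$, with $\theta_i\ge0$ and $1/K\le\sum_i\theta_i\le6m+1$. By the intermediate value theorem, $F_C$ is a $K$-probe on the interval spanned by $C$. Also, $F_C(p)\in[-2,6]$ whenever $\|p\|_\infty\le K$.

Enumerate all sets of $d+1$ blocks and all assignments of values from $[-2,6]\cap\frac1B\mathbb Z$ to their probes. Solve each system by Lemma 4, and return the approximate solution with the largest $\Psi$. There are $B^{O(d+1)}$ systems, and an evaluation costs $O(m(d+1))$. This gives the time bound.

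For correctness, fix $p$ with $\|p\|_\infty\le K$ and start from $q=p$. Call a block *tight* if $F_C(q)\in\frac1B\mathbb Z$. While fewer than $d+1$ blocks are tight, choose $d+1$ blocks that include all the tight ones. By Lemma 4, we can move $q$ continuously so that one chosen non-tight probe increases and the other $d$ chosen probes stay fixed. Stop as soon as any new block becomes tight.

No probe passes a grid value in this process. So the final $q$ solves one of the enumerated systems, and $|F_C(q)-F_C(p)|\le1/B$ for every $C$.

The polynomial $p-q$ takes both signs in at most $d$ blocks, and in each of them $|\Psi_C(p)-\Psi_C(q)|\le5$. Inequality (4) applies to the rest. Therefore $\Psi(\delta,p)\le\Psi(\delta,q)+5d+1$. Approximating $q$ costs at most $2m/K\le1$ more. ∎

## B. Proofs for Section 5

We use $n_0=\Theta(n)$, $M\ge M_0/(2B)$, $w_h=\sqrt B\,w_{h-1}$, and $\lambda_{h-1}=8w_h$.

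### B.1 Proof of Theorem 6

Each height costs $M((d+1)\log n)^{O(d+1)}$ by Lemma 1, and there are $O(\log n)$ heights. Together with sorting, this gives the time bound.

Take $p\in\mathcal P_{t,d}$. Replacing $p$ by its positive part, and then by zero if its norm exceeds 2, does not increase its distance to $f$. Cut at the endpoints of the original pieces and at the isolated roots of their polynomials and derivatives. We may thus assume that $\|p\|_1\le2$ and that $p$ has $\kappa=2t(d+1)$ cuts.

Since $\sum_ig_i=1$, the output assigns mass at most $(g_i)_+$ to cell $i$. Using $(a-z)_+=a-\min(a,z)$ gives
$$\int(f^{\rm out}-p)_+\le\sum_i(g_i-\mathbf p_i)_++e(|g|).$$
Any union of the closed cells has $f$-mass at least the sum of their $\mu_i$, and its $p$-mass is additive over the cells. Hence
$$\int(f-p)_+\ge\sum_i\Big(\mu_i-\int_{J_i}p\Big)_+\ge\sum_i(y_i-\mathbf p_i)_+-e(y)-\|y-\mu\|_1.$$
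Both $f^{\rm out}$ and $f$ have mass 1. The identity $|z|=2z_+-z$ and Lemma 8 now give
$$\begin{aligned}\|f^{\rm out}-p\|_1-\|f-p\|_1\le{}&Z_{\rm root}+O(B\sqrt{\kappa/n})+\Big(1-\sum_iy_i\Big)\\&+2\|y-\mu\|_1+2e(y)+2e(|g|).\end{aligned}\tag{5}$$

Lemma 7 bounds $\mathbb EZ_{\rm root}$. We have $\mathbb E\sum_iy_i=1$ and $\mathbb E\|y-\mu\|_1\le\mathbb E|\Gamma/n_0-1|=O(n^{-1/2})$. Since $\mathbb E\Gamma_i^3\le6b^3$, also $\mathbb E\|y\|_3\le2M^{-2/3}$. Lemma 9 then gives $\mathbb Ee(y)=O((d+1)^2(\kappa/M)^{2/3})$.

It remains to bound $e(|g|)$. Let $\delta^h$ collect the corrections made at height $h$. Each of the $N_h$ nodes contributes $\ell_1$ norm at most $24Bw_h$, so
$$\|\delta^h\|_1\le24BN_h^{1/2}/\sqrt{n_0},\qquad\|\delta^h\|_3\le24BN_h^{-1/6}/\sqrt{n_0}.$$
Coordinatewise $|g|\le a'+a''$, where $a'=1/M+\sum_{h:N_h>\kappa}|\delta^h|$ and $a''=\sum_{h:N_h\le\kappa}|\delta^h|$. Summing the geometric series and applying Lemma 9,
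$$e(|g|)\le e(a')+\|a''\|_1=O\Big((d+1)^2\big[(\kappa/M)^{2/3}+B\sqrt{\kappa/n}\big]\Big).$$

So the right side of (5) has expectation $O((d+1)^{31}[\sqrt{t/n}+(t/M_0)^{2/3}])$. Apply $\|f^{\rm out}-f\|_1\le\|f^{\rm out}-p\|_1+\|f-p\|_1$ and take the infimum over $p$. ∎

### B.2 Proof of Lemma 7

A standard exponential $Y$ satisfies $\ln\mathbb Ee^{\theta(Y-1)}\le\theta^2$ for $|\theta|\le1/2$. At height $h$, $\xi_I/w_h$ is a standardized sum of independent exponentials. Hence $\mathbb Ee^{|\xi_I|/(2w_h)}\le2e^{1/4}\le e$.

We show by induction that $\mathbb Ee^{Z_I/(2w_h)}\le e$. The previous bound covers the leaves. For a child $C$ of $I$, Cauchy–Schwarz gives $\mathbb Ee^{(|\xi_C|+Z_C)/(4w_{h-1})}\le e$. Jensen's inequality with exponent $2/\sqrt B\le1$ then gives $\mathbb Ee^{(|\xi_C|+Z_C)/(2w_h)}\le e^{2/\sqrt B}$.

Different children depend on disjoint sets of the $\Gamma_i$, so they are independent. Therefore
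$$\mathbb Ee^{Z_I/(2w_h)}\le1+e^{-\lambda_h/(4w_h)}e^{2\sqrt B}=2.$$
At the root $w_{h^*}=1/\sqrt{n_0}$, and Jensen's inequality finishes the proof. ∎

### B.3 Proof of Lemma 8

Let $g^h$ be the vector after height $h$ has been processed. Corrections have sum zero, so $g^h(I)=1/N_h$ for each node $I$ of height $h$.

If any merge occurs, then $B\le n$ and $\lambda_{h-1}\ge8/n$. The tolerances grow geometrically, so $\max_i|g^{h-1}_i|\le1+3B\lambda_{h-1}\le n^2\lambda_{h-1}$. Thus every call to MERGE is valid.

Call an internal node *bad* if the union of its cells has a cut in its interior. For a node $I$ of height $h$, let $\Delta_I=\|g^h-\mathbf p\|_{1,I}-\|y-\mathbf p\|_{1,I}$. We prove by induction that
$$\Delta_I\le\lambda_h+Z_I+32B\sum_{I'\subseteq I,\ I'\text{ bad}}w_{\operatorname{height}(I')}.\tag{6}$$
For a leaf, $\Delta_I\le|\xi_I|=Z_I$.

*Suppose $I$ is internal and not bad.* Then it has no bad descendants. For each child $C$, the triangle inequality and the induction hypothesis give, respectively,
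$$\|y-\mathbf p\|_{1,C}\ge|g^{h-1}(C)-\mathbf p(C)|-|\xi_C|,\qquad\|y-\mathbf p\|_{1,C}\ge\|g^{h-1}-\mathbf p\|_{1,C}-\lambda_{h-1}-Z_C.$$
So $\mathrm{lb}_C\le\|y-\mathbf p\|_{1,C}+|\xi_C|+Z_C$.

Let $[v,v+l]$ be the union of the cells of $I$. In the rescaled instance, $\mathbf p$ is the vector of the polynomial $l\,p(v+lx)$. By (F3), this polynomial has sup norm at most $4(d+1)^2\le n^2\lambda_{h-1}$. Lemma 1 gives
$$\Delta_I\le\frac{\lambda_h}2+\sum_C(|\xi_C|+Z_C)\le\lambda_h+Z_I.$$

*Suppose $I$ is bad.* Then $\Delta_I\le\sum_C\Delta_C+3B\lambda_{h-1}$. Inequality (6) follows from the induction hypothesis, because $\sum_CZ_C\le Z_I+\lambda_h/2$ and $4B\lambda_{h-1}=32Bw_h$.

Height $h$ has at most $\min(\kappa,N_h)$ bad nodes, and $\sum_h\min(\kappa,N_h)w_h=O(\sqrt{\kappa/n_0})$. Since $\lambda_{h^*}=8\sqrt{B/n_0}$, inequality (6) at the root proves the lemma. ∎

### B.4 Proof of Lemma 9

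At most $\kappa$ cells have a cut in their interior. For these $e_i\le a_i$, so by Hölder's inequality they contribute at most $\kappa^{2/3}\|a\|_3$. On the two unbounded pieces, $p=0$.

Consider the cells of positive length within one bounded monotone piece. By reflection, assume $p$ is nondecreasing there. Let $s$ be the piece's left endpoint, and number its cells from left to right. For $J_i=[v,v+l]$, put $\beta_i=\min(a_i,l\,p(v+l))$ and $S_i=\sum_{j\le i}\beta_j$. Monotonicity gives $S_{i-1}\le(v-s)p(v)$.

Suppose $e_i>0$. Then $l\,p(v)<\beta_i$, so $lS_{i-1}\le(v-s)\beta_i$. By (F3) on $[s,v+l]$,
$$e_i\le\beta_i\Big(1-\frac{p(v)}{p(v+l)}\Big)\le\frac{2d^2\,l\,\beta_i}{v+l-s}.$$
Hence $e_iS_{i-1}\le2d^2\beta_i^2$. As $e_i\le\beta_i$, we obtain $e_i\le(2d^2+1)\beta_i^2/S_i$.

Discard the terms with $\beta_i=0$, and let $\rho=\|\beta\|_3$. In $\sum_i\beta_i^2/S_i$, the terms with $S_i\le\rho$ total at most $\rho$. For the others, $\sum\beta_i/S_i^2\le2/\rho$, because the first is at most $1/\rho$ and each later one is at most $1/S_{i-1}-1/S_i$. By Cauchy–Schwarz, they total at most $\rho^{3/2}(2/\rho)^{1/2}$.

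The piece therefore contributes at most $3(2d^2+1)$ times the $\ell_3$ norm of $a$ on its cells. Hölder's inequality over the at most $\kappa$ pieces completes the proof. ∎

## C. Proofs for Section 6

### C.1 Proof of Theorem 10

We may assume $n$ is large. Write the second term of FEAT's time at degree $r$ as $M_0((r+1)\log n)^{c_2(r+1)}$, with $c_2\ge1$. Set
$$r+1=\Big\lfloor\frac{\log(n/s)}{8c_2\log\log n}\Big\rfloor,\qquad M_0=\lceil n^{3/4}s^{1/4}\rceil.$$
Let $k=t(d+1)$ be in the stated range, so that $n/k\le(n/s)^{10}$. If the floor is zero, then $n/k\le(\log n)^{80c_2}$ and any output distribution satisfies the bound.

Otherwise, run FEAT with degree $r$ and resolution $M_0$. The second time term is at most $M_0(n/s)^{1/4}=O(n)$.

Let $A=\lceil(\log n)^{80c_2}\rceil$. The floor is at least half its argument, so $A^{r+1}\ge(n/s)^5\ge\sqrt{n/k}$. Only competitors of norm at most 2 matter, and Lemma 12(a) gives
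$$\|f-\mathcal P_{Ak,r}\|_1\le\|f-\mathcal P_{t,d}\|_1+2c_1\sqrt{k/n}.$$
Apply Theorem 6 with $Ak$ pieces. Since $k\le s\le M_0^4/n^3$, its additive term is $O((r+1)^{31}A\sqrt{k/n})$. ∎

### C.2 Proof of Theorem 11

Let $k=t(d+1)$ and $\mathrm{OPT}=\|f-\mathcal P_{t,d}\|_1$. We may assume $k\le n/4$ and $n$ even. On the first half of the samples, the algorithm of Acharya et al. (2017) returns, in time $\tilde O(n\operatorname{poly}(d+1))$, a function $q\in\mathcal P_{O(t),d}$ with
$$\mathbb E\|q-f\|_1=O(\mathrm{OPT}+\sqrt{k/n}).\tag{7}$$
This expectation form is the VC inequality applied to the pathwise bounds in their Appendix A, which Hao et al. (2022, Appendix C.2) restate.

Compute $\bar q$ by Lemma 12(b). If $\|\bar q\|_1>2c_1$, then $\|q\|_1>2$, and we replace both functions by zero. This preserves (7).

Let $W=1+\int(\bar q-q)\in[1,1+4c_1]$, so that $f'=(f+\bar q-q)/W$ is a distribution. To sample from $f'$, draw from the mixture proportional to $f+2\bar q$. Accept every draw from $f$, and accept a draw $x$ from $\bar q$ with probability $(\bar q(x)-q(x))/(2\bar q(x))$. This produces $n/2$ independent samples of $f'$ in $O(n)$ expected trials, using at most the $n/2$ remaining samples of $f$.

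Run FEAT on these with degree $r$ and resolution $n/2$, and return $f^{\rm est}=Wf^{\rm out}-\bar q+q$. Then $\|f^{\rm est}-f\|_1=W\|f^{\rm out}-f'\|_1$. As with TURF, the output has mass 1 but may be signed. Normalizing its positive part does not increase its error.

Fix $p\in\mathcal P_{t,d}$ and an integer $A\ge1$. Since $p-q\in\mathcal P_{O(t),d}$, Lemma 12(a) gives $v\in\mathcal P_{O(Ak),r}$ with $\|p-q-v\|_1=O(A^{-(r+1)}\|p-q\|_1)$. Conditionally on $q$, apply Theorem 6 with the competitor $(v+\bar q)/W$:
$$\mathbb E\big[\|f^{\rm est}-f\|_1\,\big|\,q\big]\le2\|f-p\|_1+O\big(A^{-(r+1)}\|p-q\|_1\big)+O\big((r+1)^{31}\sqrt{Ak/n}\big).$$
Take expectations, use (7), and let $\|f-p\|_1$ tend to OPT. Choosing $A=\lceil(c/\alpha)^{1/(r+1)}\rceil$ for a large absolute $c$ proves the claim. ∎

### C.3 Proof of Lemma 12

It suffices to treat one polynomial $u$ on $[-1,1]$. Let $\nu=d+1$, $\theta_j=j\pi/\nu$, and $I_j=[\cos\theta_j,\cos\theta_{j-1}]$ for $1\le j\le\nu$. Let $m_j$ be the maximum of $|u(z)|$ over complex $z$ within distance $|I_j|$ of $I_j$. We claim that
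$$\sum_j|I_j|\,m_j=O(\|u\|_1).\tag{8}$$

Let $U'=u$ and $G(\zeta)=U(\cos\zeta)$. Then $G'$ is a real trigonometric polynomial of degree at most $\nu$, and $\int_0^{2\pi}|G'|=2\|u\|_1$. Circle means of the modulus of a polynomial increase with the radius. Applying this to $e^{i\nu\zeta}G'(\zeta)$, a polynomial in $e^{i\zeta}$, and using conjugate symmetry gives
$$\int_0^{2\pi}|G'(\theta+iy)|\,d\theta\le2e^{\nu|y|}\|u\|_1.\tag{9}$$

By Cauchy's estimate, $|I_j|m_j$ is at most the maximum of $|U(z)-U(\cos\theta_j)|$ over $|z-\cos\theta_j|\le3|I_j|$. Write such a $z$ as $\cos\zeta$ with $\operatorname{Re}\zeta\in[0,\pi]$, and put $\sigma=|\zeta-\theta_j|/\pi$.

The identity $|\sin(a+ib)|^2=\sin^2a+\sinh^2b$ gives $|\sin\frac{\zeta-\theta_j}2|\ge\sigma$ and $|\sin\frac{\zeta+\theta_j}2|\ge\max(\sigma,\frac12\sin\theta_j)$. Twice the product of these two moduli is $|z-\cos\theta_j|$, so
$$\sigma^2+\frac\sigma2\sin\theta_j\le|z-\cos\theta_j|\le3|I_j|\le\frac{3\pi}\nu\sin\theta_j+\frac{3\pi^2}{2\nu^2}.$$
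Hence $\sigma\le6\pi/\nu$, that is, $|\zeta-\theta_j|\le\rho:=6\pi^2/\nu$. The mean-value inequality yields
$$|I_j|m_j\le\rho\max_{|\zeta-\theta_j|\le\rho}|G'(\zeta)|\le\frac1{\pi\rho}\iint_{|\zeta-\theta_j|\le2\rho}|G'|.$$
These discs have bounded overlap and lie within $O(1)$ periods of the strip $|y|\le2\rho$. Summing and applying (9) proves (8).

At any point of $I_j$, the Taylor coefficients of $u$ satisfy $|a_l|\le m_j/|I_j|^l$.

For (a), divide $I_j$ into $A$ equal parts and use the degree-$r$ Taylor polynomial at each midpoint. The pointwise error is at most $m_j\sum_{l>r}(2A)^{-l}\le m_jA^{-(r+1)}$.

For (b), expand at the midpoint of $I_j$ and set $\bar u=\sum_l|a_l|(|I_j|/2)^l\le2m_j$ on $I_j$.

Both claims now follow from (8). ∎
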